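\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hH}{\widehat H}

\begin{document}

\title{An Exact Criterion for Efficient Entropy Estimation\\ from the Quantile Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study a corrected form of the kernel quantile density estimator of entropy of Bouzebda, Elhattab, Keziou and Lounis. We assume only that $\log f(X)$ and $\log(1+|X|)$ are square integrable. The estimator is then efficient, for all sufficiently small bandwidths $h_n$ with $nh_n\to\infty$, if and only if an explicit modulus of the quantile function satisfies $\omega(\delta)=o(\sqrt\delta)$. The criterion also holds uniformly over families of densities, and no estimator improves on its threshold. With a data-driven bandwidth, the estimator is efficient at every unimodal or piecewise monotone density with $\Var\log f(X)<\infty$.
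\end{abstract}

\section{Introduction and estimation}

Let $X,X_1,\dots,X_n$ be independent real random variables with distribution function $F$ and Lebesgue density $f$. We wish to estimate the differential entropy
\[
H(f):=-\int_{\mathbb R}f(x)\log f(x)\,dx .
\]
The benchmark is the unobservable average $H_n^*$, whose variance is $V(f)/n$, where
\[
H_n^*=H_n^*(f):=-\frac1n\sum_{i=1}^n\log f(X_i),\qquad V(f):=\Var\log f(X).
\]
Indeed, $V(f)$ is the local asymptotic minimax bound for this problem \cite{Levit,BSY}. As usual, we call an estimator $\widetilde H_n$ \emph{efficient at $f$} if $\sqrt n(\widetilde H_n-H_n^*)\to0$ in probability.

Estimators based on spacings go back to Vasicek \cite{Vasicek}; see \cite{Beirlant} for a survey. Hall \cite{Hall} and van Es \cite{vanEs} proved their asymptotic normality for densities bounded below on a compact support. Song \cite{Song} and El Haje Hussein and Golubev \cite{EG} allowed unbounded supports, under regularity conditions. For densities bounded below on a compact interval, Laurent \cite{Laurent} obtained efficiency at smoothness greater than $1/4$, the critical order found in \cite{BR,BM}. Minimax rates for densities that may vanish are given in \cite{Han}. Delattre and Fournier \cite{DF} proved a central limit theorem for the nearest neighbour estimator, for a class of bounded continuous densities, with a variance larger than $V(f)$.

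The most general efficiency theorem known to us is that of Berrett, Samworth and Yuan \cite{BSY}. In dimension one it requires a bounded density, a moment of order greater than $1$, and a relative H\"older condition of order greater than $1/2$. For monotone densities, the plug-in theory of \cite{MS} covers the entropy only when $f$ is bounded and bounded away from zero.

Our starting point is the paper of Bouzebda, Elhattab, Keziou and Lounis \cite{BEKL}, who insert a kernel estimator of the quantile density into the entropy. Their main theorem (Theorem 2.2 there) states a Gaussian approximation centred at a trimmed entropy, for a fixed trimming level $\varepsilon$, with a remainder $O_\P(\{\varepsilon\log(1/\varepsilon)\}^{1/2})$. It assumes a twice differentiable quantile density, the condition of Cs\"org\H{o} and R\'ev\'esz \cite{CR}, conditions at the endpoints, and $V(f)<\infty$.

These efficiency and normality results give sufficient conditions. We give a necessary and sufficient one, with centring at $H(f)$ itself, and we show that its threshold is optimal among all estimators. The density may be unbounded or discontinuous, its support may have gaps, and $X$ need not have a moment of any positive order.

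Let $Q(t):=\inf\{x:F(x)\ge t\}$ for $0<t<1$, and put
\[
q(t):=1/f(Q(t)),\qquad g(t):=\log q(t),\qquad\text{so that}\quad H(f)=\int_0^1g(t)\,dt .
\]
Write $X_{1;n}<\dots<X_{n;n}$ for the order statistics. Given a kernel $K$ and a bandwidth $h=m/n$, with $m<n/4$ a positive integer, the kernel estimator of $q$ (see \cite{Falk,BEKL}) is
\[
\widehat q_n(t):=\frac1h\sum_{i=1}^{n-1}K\Big(\frac{t-i/n}{h}\Big)(X_{i+1;n}-X_{i;n}).
\]
We estimate the entropy by
\begin{equation}\label{est}
\hH_n:=\frac1{1-4h}\int_{2h}^{1-2h}\log\widehat q_n(t)\,dt-c_n ,
\end{equation}
where the constant $c_n$ makes $\hH_n$ unbiased for the uniform law. With $\Psi$ the digamma function and $e_i$ independent standard exponential variables,
\[
c_n=\log n-\Psi(n+1)+\int_0^1\E\log\Big\{\frac1m\sum_{i\in\mathbb Z}K\Big(\frac{s-i}m\Big)e_i\Big\}ds .
\]
For the uniform kernel the integral equals $\Psi(2m)-\log(2m)$. Corrections of this kind appear in \cite{vanEs,WG}. Compared with the estimator of \cite{BEKL}, we let the trimming level shrink with $h$, we renormalize instead of adding end terms (see Remark \ref{ends}), and we subtract $c_n$.

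Section \ref{main} contains the main results. Section \ref{comp} compares the criterion with earlier conditions, and Section \ref{data} treats a data-driven bandwidth. Section \ref{concl} lists some open questions. All proofs are in Section \ref{proofs}.

\section{Main results}\label{main}

Put $G=G_f:=1+|g|+\log(1+|Q|)$. We use the following conditions, with $p=1$ or $2$.
\begin{enumerate}
\item[(M.$p$)] $\E|\log f(X)|^p+\E\log^p(1+|X|)<\infty$, that is, $\int_0^1G^p<\infty$.
\item[(K)] $K$ is a bounded even probability density, nonincreasing on $[0,\infty[$, positive on $]-1,1[$ and zero outside $[-1,1]$.
\item[(B)] $h_n=m_n/n$ with integers $m_n\to\infty$, and $h_n\to0$.
\end{enumerate}
Condition (K) is in force throughout. A family $\mathscr C$ of densities satisfies (M.$p$) \emph{uniformly} if $\{G_f^p:f\in\mathscr C\}$ is uniformly integrable on $]0,1[$.

Under (M.1), define for $0<\delta<1$
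\begin{align*}
\omega(\delta)=\omega_f(\delta)&:=\int_0^{1-\delta}\Big\{\log\frac{Q(t+\delta)-Q(t)}{\delta}-\frac1\delta\int_t^{t+\delta}\log q(u)\,du\Big\}dt,\\
\tau(\delta)=\tau_f(\delta)&:=\sup_{|\mathcal A|\le\delta}\int_{\mathcal A}G(t)\,dt+\delta\log\frac1\delta ,
\end{align*}
where $|\mathcal A|$ is the Lebesgue measure of $\mathcal A\subset\,]0,1[$. The modulus $\omega$ is nonnegative by Jensen's inequality, and it tends to $0$ with $\delta$ (Lemma \ref{envelope}). The quantity $\tau$ accounts for the trimming. Under (M.2), the Cauchy--Schwarz inequality gives
\begin{equation}\label{tau}
\tau(\delta)=o(\sqrt\delta)\qquad(\delta\to0),
\end{equation}
and this is uniform over any family that satisfies (M.2) uniformly.

We first describe the fluctuations of $\hH_n$. Let $\widehat V_n$ be the variance of $t\mapsto\log\widehat q_n(t)$ under the uniform law on $[2h,1-2h]$.

\begin{theorem}\label{fluct}
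Assume {\rm(B)} and {\rm(M.1)}. Then $\E|\hH_n-H(f)|\to0$, and the following hold.
\begin{enumerate}
\item[\rm(i)] Under {\rm(M.2)}, we have $n\Var(\hH_n-H_n^*)\to0$, and $\widehat V_n\to V(f)$ in probability. In particular $\sqrt n(\hH_n-\E\hH_n)\to N(0,V(f))$ in law.
\item[\rm(ii)] The convergence $n\Var(\hH_n-H_n^*)\to0$ is uniform over any family $\mathscr C$ that satisfies {\rm(M.2)} uniformly and has $\sup_{\mathscr C}\omega_f(h_n)\to0$.
\item[\rm(iii)] If $V(f)=\infty$, then $\sqrt n\,|\hH_n-a_n|\to\infty$ in probability for all constants $a_n$.
\end{enumerate}
\end{theorem}

Next we bound the bias from both sides.

\begin{theorem}\label{bias}
There are constants $c,C>0$, depending only on $K$, such that for every density satisfying {\rm(M.1)} and all $24\le m\le n/10$,
\[
c\,\omega(h)-C\,\tau(h)\ \le\ \E\hH_n-H(f)\ \le\ C\,\omega(h)+C\,\tau(h).
\]
\end{theorem}

The next theorem is our main result.

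\begin{theorem}\label{crit}
Let $\mathscr C$ satisfy {\rm(M.2)} uniformly. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] $\sup_{f\in\mathscr C}\omega_f(\delta)=o(\sqrt\delta)$ as $\delta\to0$.
\item[\rm(b)] There is a sequence $M_n\to\infty$ such that, whenever {\rm(B)} holds and $m_n\le M_n$ for large $n$,
\begin{equation}\label{eff}
\sup_{f\in\mathscr C}\,n\,\E_f(\hH_n-H_n^*)^2\to0 .
\end{equation}
\item[\rm(c)] For some nondecreasing sequence $m_n$ satisfying {\rm(B)},
\[
\sup_{f\in\mathscr C}n\,\E_f(\hH_n-H(f))^2=O(1).
\]
\end{enumerate}
If $\mathscr C=\{f\}$, the bound in {\rm(c)} may be replaced by $\sqrt n(\hH_n-H(f))=O_\P(1)$. For a given bandwidth satisfying {\rm(B)}, conclusion \eqref{eff} holds as soon as
\begin{equation}\label{suff}
\sqrt n\,\sup_{f\in\mathscr C}\{\omega_f(h_n)+\tau_f(h_n)\}\to0 .
\end{equation}
\end{theorem}

Under \eqref{eff}, $\sqrt n(\hH_n-H(f))\to N(0,V(f))$ in law. If moreover $V(f)>0$, then $(n/\widehat V_n)^{1/2}(\hH_n-H(f))$ is asymptotically standard normal.

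The threshold $\sqrt\delta$ is not specific to $\hH_n$. Call $\Omega:\,]0,1]\to\,]0,\infty[$ a \emph{gauge} if $\Omega(\delta)$ is nondecreasing and $\Omega(\delta)/\delta$ is nonincreasing.

\begin{theorem}\label{lower}
Let $\Omega$ be a gauge with $\limsup_{\delta\to0}\Omega(\delta)/\sqrt\delta>0$. Every sequence of estimators fails to be efficient at some density $f$ on $[0,1]$ with $1/2\le f\le2$, $\omega_f\le\Omega$ and $\omega_f(\delta)=o(\Omega(\delta))$.
\end{theorem}

Theorems \ref{crit} and \ref{lower} together give a dichotomy.

\begin{corollary}
Let $\mathscr U$ satisfy {\rm(M.2)} uniformly and contain all densities on $[0,1]$ with values in $[1/2,2]$. Let $\Omega$ be a gauge. An estimator that is efficient at every point of $\{f\in\mathscr U:\omega_f\le\Omega\}$ exists if and only if $\Omega(\delta)=o(\sqrt\delta)$. In that case $\hH_n$, with a deterministic bandwidth, satisfies \eqref{eff} on this class.
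\end{corollary}

\begin{remark}\rm
Take $\Omega(\delta)=\sqrt\delta$ in Theorem \ref{lower}. No single estimator is then efficient at all densities with $\omega_f(\delta)=o(\sqrt\delta)$. So the dependence of $M_n$ on $\mathscr C$ in Theorem \ref{crit} cannot be removed, even by a data-driven rule.
\end{remark}

\begin{remark}\label{ends}\rm
The estimator of \cite{BEKL} contains the terms $\varepsilon\log\widehat q_n(\varepsilon)$ and $\varepsilon\log\widehat q_n(1-\varepsilon)$, with $\varepsilon$ fixed. The proof given there treats their errors as $o_\P(n^{-1/2})$. This step fails for convolution kernels. For a uniform sample, $\widehat q_n(\varepsilon)$ is a normalized weighted sum of exponential variables, and $\sqrt{nh}\,\log\widehat q_n(\varepsilon)\to N(0,\int K^2)$ in law under (K) and (B). This is why these terms are absent from \eqref{est}. We use no result of \cite{BEKL}.
\end{remark}

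\section{A comparison with earlier conditions}\label{comp}

A density is \emph{piecewise monotone} if $\mathbb R$ splits into finitely many intervals on each of which it is monotone. It may have jumps and poles, and it may vanish on some of the intervals.

\begin{proposition}\label{ex}
\begin{enumerate}
\item[\rm(i)] Suppose that $Q$ and $g$ are locally absolutely continuous and that $t(1-t)|g'(t)|$ is bounded. Then {\rm(M.2)} holds and $\omega(\delta)+\tau(\delta)=O(\delta\log(1/\delta))$.
\item[\rm(ii)] Let $\alpha>0$ and $0<\beta\le1$. Let $\mathscr C$ be a family over which $\sup f$ and $\E|X|^\alpha$ are bounded. Suppose that for each $\epsilon>0$ there is $C_\epsilon$ such that, for all $f\in\mathscr C$,
\[
|f(y)-f(x)|\le C_\epsilon f(x)^{1-\epsilon}|y-x|^\beta\quad\text{whenever } f(x)>0,\ |y-x|\le f(x)^\epsilon/C_\epsilon .
\]
Then {\rm(M.2)} holds uniformly, and $\sup_{\mathscr C}(\omega_f+\tau_f)(\delta)=O(\delta^\theta)$ for every $0<\theta<\min\{2\beta,\alpha/(1+\alpha)\}$.
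\item[\rm(iii)] If $f$ is piecewise monotone and $\E\log^2f(X)<\infty$, then {\rm(M.2)} holds and $\omega(\delta)=O(\tau(\delta))=o(\sqrt\delta)$.
\end{enumerate}
\end{proposition}

The hypothesis in (i) is the Cs\"org\H{o}--R\'ev\'esz condition, (Q.2) in \cite{BEKL}. By \eqref{suff}, this condition alone gives efficiency whenever $m_n\to\infty$ and $m_n\log n=o(\sqrt n)$.

The hypothesis in (ii) holds on the univariate classes of \cite{BSY}, with $\beta$ their smoothness index capped at $1$. Taking $m_n=\lceil\log n\rceil$, we get \eqref{eff} for $\alpha>1$ and $\beta>1/4$. Theorem 1 of \cite{BSY} proves \eqref{eff} for nearest neighbour estimators when $\alpha>1$ and $\beta>1/2$.

Part (iii) asks only that the efficiency bound be finite. It covers, for instance, a decreasing density on $]0,\infty[$ that behaves like $x^{-1}|\log x|^{-a}$ at both $0$ and $\infty$, for any $a>3$.

\section{A data-driven version of the estimator}\label{data}

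In case (iii) of Proposition \ref{ex}, the bandwidths provided by Theorem \ref{crit} depend on $f$. Here the data can select them. Split the sample into two halves, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. From the spacings $D_i$ between consecutive order statistics of one half, compute
\[
L:=\log n+\max_i|\log D_i|,\qquad \widehat m:=\Big\lceil\min\big\{\log n,\ (\sqrt n/L)^{1/2}\big\}\Big\rceil ,
\]
and evaluate \eqref{est} on the other half with $m=\widehat m$. Then exchange the roles of the halves. Let $\hH_n^{\rm d}$ be the average of the two estimates, weighted by their sample sizes.

\begin{theorem}\label{adapt}
The estimator $\hH_n^{\rm d}$ is efficient at every piecewise monotone density with $\E\log^2f(X)<\infty$. It is also efficient at every density that satisfies {\rm(M.2)} and $\omega(\delta)+\tau(\delta)=O(\delta^\theta)$ for some $\theta>1/2$.
\end{theorem}

Thus one estimator is efficient at all the densities of \cite{BEKL}, at all the univariate densities of \cite[Theorem 1]{BSY}, and at all unimodal densities with a finite efficiency bound.

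\section{Concluding remarks and future works}\label{concl}

Under (M.2), the modulus $\omega$ decides whether the estimator \eqref{est} can be made efficient. On classes defined by a bound on $\omega$, it decides whether any estimator can. Our results are univariate and concern compactly supported convolution kernels. We have not studied finite-sample performance, and we do not claim that the logarithmic moment of $|X|$ is the weakest possible tail condition. A multivariate analogue of $\omega$, and the limit laws when $V(f)=\infty$, are left open.

\section{Proofs}\label{proofs}

Several tools below are borrowed. Splitting the estimator into a distribution-free term, an average of $-\log f$ and a smoothing error goes back to \cite{Vasicek}. Devroye and Gy\"orfi \cite{DG} combine such a splitting with Jensen's inequality and an Efron--Stein inequality to characterize the consistency of the nearest neighbour estimator by a logarithmic moment. Central limit theorems based on the cost of adding one point are standard in geometric probability \cite{PY}, and a central limit theorem valid for all densities is known for the $L_1$ norm of kernel density estimators \cite{GMZ}. The proof of Theorem \ref{lower} uses the random perturbations of \cite{BR,BM}, iterated in the manner of \cite{RB}.

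We write $X_i=Q(U_i)$, with $U_i$ independent and uniform on $]0,1[$ and with order statistics $U_{i;n}$. The constants $c,C$ may change from line to line.

For almost every $t$, $Q$ is differentiable at $t$ and $F'(Q(t))=f(Q(t))$. Since $F(Q(t))=t$, it follows that $Q'=q$ almost everywhere. Hence the measure defined by $dQ([u,v[)=Q(v)-Q(u)$ equals $q\,dt+dQ_{\rm s}$, with $dQ_{\rm s}\ge0$ singular.

For a bounded function $w\ge0$ with compact support in $]0,1[$ and $|w|:=\int w>0$, put
\[
a_w:=\frac1{|w|}\int w\,dQ,\qquad \Gamma(w):=\log a_w-\frac1{|w|}\int wg .
\]
We identify an interval $I=[u,v[$ with its indicator, so that $\omega(\delta)=\int_0^{1-\delta}\Gamma([t,t+\delta[)\,dt$. Let $\rho(x):=x-1-\log x\ge0$. For $a>0$, consider the positive measure $\Xi_a:=\rho(q/a)\,dt+dQ_{\rm s}/a$. Direct computation gives
\begin{equation}\label{var}
\int w\,d\Xi_a=|w|\{\Gamma(w)+\rho(a_w/a)\},\qquad\text{hence}\qquad |w|\,\Gamma(w)=\min_{a>0}\int w\,d\Xi_a .
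\end{equation}
Thus $w\mapsto|w|\Gamma(w)$ is nonnegative, nondecreasing, positively homogeneous and superadditive. Superadditivity also holds for integrals of weights.

\subsection*{Three lemmas}

\begin{lemma}\label{envelope}
Assume {\rm(M.1)}. There is a function $R$ of intervals with $|\log a_I|\le R(I)$ and $\Gamma(I)\le R(I)$, such that $R_\delta(t):=R([t,t+\delta[)\1\{t<1-\delta\}$ has the following properties.
\begin{enumerate}
\item[\rm(a)] If $|\mathcal A|\le kx$, with $k$ a positive integer and $0<x<1$, then $\int_{\mathcal A}R_\delta\le Ck\,\tau(x)$, where $C$ is absolute.
\item[\rm(b)] If $\mathscr C$ satisfies {\rm(M.$p$)} uniformly, the functions $R_\delta^p$, for $f\in\mathscr C$ and $0<\delta<1$, are uniformly integrable.
\end{enumerate}
Moreover $\omega(\delta)\to0$ as $\delta\to0$.
\end{lemma}

\noindent{\bf Proof.} Let $\mu:=d(\arctan Q)$, a measure of mass at most $\pi$. For $I=[u,v[$ we have $dQ(I)\le\{1+\max(Q(u)^2,Q(v)^2)\}\mu(I)$. Also $\log a_I\ge|I|^{-1}\int_Ig$. So we may take
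\[
R(I):=\frac1{|I|}\int_IG+2G(u)+2G(v)+\log\Big(1+\frac{\mu(I)}{|I|}\Big).
\]
The first three terms of $R_\delta$ are multiples of translates of $G$, or averages of such translates, so they satisfy (a) and (b). The last term is $\log(1+z(t))$ with $\int z\le\pi$. By Jensen's inequality, its integral over a set of measure at most $x$ is at most $x\log(1+\pi/x)\le C\tau(x)$. It is also bounded in every $L^r$, $r<\infty$. This proves (a) and (b). Finally $\Gamma([t,t+\delta[)\to0$ for almost every $t$, by Lebesgue's differentiation theorem. Part (b) then gives $\omega(\delta)\to0$.\hfill$\Box$

\begin{lemma}\label{doubling}
Assume {\rm(M.1)} and let $0<h\le1/2$. Then $\omega(\delta)\le2(h/\delta)\,\omega(h)$ for $\delta\le h$, and $\omega(\delta)\le18(\delta/h)^8\omega(h)$ for $h\le\delta<1$.
\end{lemma}

\noindent{\bf Proof.} Let $\delta\le h$. Enlarge $[t,t+\delta[$ to length $h$, to the right if $t<1/2$ and to the left otherwise. The monotonicity of $|w|\Gamma(w)$ gives the first bound.

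Now let $I,I'$ have length $x$ and overlap in length at least $x/2$. Put $a=a_I$, $a'=a_{I'}$ and $b=a_{I\cap I'}$, and suppose without loss of generality that $a\le a'$. By \eqref{var},
\[
\tfrac x2\,\rho(b/a)\le\Xi_a(I\cap I')\le\Xi_a(I)=x\,\Gamma(I),
\]
and likewise $\rho(b/a')\le2\Gamma(I')$. The function $\psi(y):=e^{-y}-1+y$ increases on $[0,\infty[$ and satisfies $\psi(2y)\le4\psi(y)$. Also $\psi(|\log z|)\le\rho(z)$, with equality for $z\le1$. Therefore
\[
\rho(a/a')\le4\max\{\rho(b/a),\rho(b/a')\}\le8\{\Gamma(I)+\Gamma(I')\}.
\]
Using \eqref{var} again,
\[
x\,\Gamma(I\cup I')\le\Xi_{a'}(I)+\Xi_{a'}(I')=x\{\Gamma(I)+\rho(a/a')+\Gamma(I')\}\le9x\{\Gamma(I)+\Gamma(I')\}.
\]
Integrating over positions gives $\omega(\lambda x)\le18\,\omega(x)$ for $1\le\lambda\le3/2$ and $\lambda x<1$. The second bound follows by iteration, because $(3/2)^8>18$.\hfill$\Box$

\medskip
By (K), there is a finite measure $\nu$ on $]0,1]$ with $K(x)=\nu(]|x|,1])$ outside a countable set. It satisfies $\int r\,\nu(dr)=1/2$. Put $k_0:=\nu(]0,1])$ and $k_1:=\nu([1/2,1])>0$. Let $Y(s):=X_{\lceil s\rceil;n}$, and for $m<s\le n-m$ set
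\[
w_s:=\int\1_{[U_{\lceil s-rm\rceil;n},\,U_{\lceil s+rm\rceil;n}[}\ \nu(dr),\qquad
W(s):=\int w_s\,dQ=\int\{Y(s+rm)-Y(s-rm)\}\,\nu(dr).
\]
Then $W(s)=h\,\widehat q_n(s/n)$ for almost every $s$. Hence
\begin{equation}\label{S}
\hH_n=\frac{S_n}{n-4m}-c_n,\qquad S_n:=\int_{2m}^{n-2m}\log\frac{W(s)}h\,ds .
\end{equation}
The intervals $I_s:=[U_{\lceil s-m\rceil;n},U_{\lceil s+m\rceil;n}[$ and $I_s':=[U_{\lceil s-m/2\rceil;n},U_{\lceil s+m/2\rceil;n}[$ consist of $2m$ and $m$ spacings respectively, and
\begin{equation}\label{sand}
k_1\1_{I_s'}\le w_s\le k_0\1_{I_s}.
\end{equation}

\begin{lemma}\label{circle}
\begin{enumerate}
\item[\rm(a)] Let $1\le\ell<n$ and let $B$ have the law ${\rm Beta}(\ell,n-\ell)$. For every measurable function $\phi\ge0$ of intervals,
\[
\frac1n\sum_{i=1}^{n-\ell}\E\,\phi([U_{i;n},U_{i+\ell;n}[)=\E\int_0^{1-B}\phi([t,t+B[)\,dt .
\]
\item[\rm(b)] The function $\bar w:=n^{-1}\int_{2m}^{n-2m}\E(w_s/|w_s|)\,ds$ satisfies $0\le\bar w\le1$ almost everywhere, and $\int\bar w=1-4h$.
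\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} View the $U_i$ as points of the circle $\mathbb R/\mathbb Z$. The arc from $U_1$ to its $\ell$th successor has a length distributed as $B$ and independent of $U_1$. It is one of the intervals in (a) exactly when it does not cross $0$. Exchangeability gives (a).

For (b), define $w_s$ for all $s\in\mathbb R/n\mathbb Z$ by reading the ranks cyclically. Rotating the sample rotates these weights and shifts their index $s$. So $n^{-1}\int_0^n\E(w_s/|w_s|)\,ds$ is the density of a rotation invariant probability measure, and equals $1$. Restricting the range of $s$ gives (b).\hfill$\Box$

\subsection*{The effect of deleting one observation}

Let $Y^-$ and $W^-$ be defined as $Y$ and $W$, but from $X_1,\dots,X_{n-1}$, keeping the same $m$ and $h$. Put $S_n^-:=\int_{2m}^{n-1-2m}\log(W^-(s)/h)\,ds$.

\begin{proposition}\label{delete}
Assume {\rm(B)} and let $p\in\{1,2\}$. Let $f=f_n$ vary in a family that satisfies {\rm(M.$p$)} uniformly, with $\omega_{f_n}(h_n)\to0$. Then
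\begin{gather}
\E\,|S_n-S_n^--g(U_n)+1|^p\to0,\label{d1}\\
\E\,\frac1n\int_{2m}^{n-2m}\Big|\log\frac{W(s)}h-g(U_{\lceil s\rceil;n})\Big|^pds\to0.\label{d2}
\end{gather}
\end{proposition}

\noindent{\bf Proof.} The rank $J$ of $X_n$ is uniform on $\{1,\dots,n\}$ and independent of the order statistics. Let $J^*$ be the integer in $[2m+1,n-2m]$ nearest to $J$. Then
\begin{equation}\label{dec}
S_n-S_n^-=\int_{J^*-1}^{J^*}\log\frac{W(s)}h\,ds-T_1-T_2,
\end{equation}
where
\[
T_1:=\int_{2m}^{J^*-1}\log\frac{W^-(s)}{W(s)}\,ds,\qquad T_2:=\int_{J^*}^{n-2m}\log\frac{W^-(s-1)}{W(s)}\,ds .
\]
Replacing each $X_i$ by $-X_i$ exchanges $T_1$ and $T_2$ and preserves the hypotheses. So it suffices to treat $T_1$ and the first term of \eqref{dec}. Put
\[
\mathcal N:=\{s\in[2m,n-2m]:|s-J^*|\le m+1\},\qquad Z:=\sup_{s\in\mathcal N}|\log(W(s)/h)| .
\]

\emph{Step 1: a telescoping bound.} If the range of integration in $T_1$ has positive length, then $J^*\le J$. Define
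\[
A(s):=\int\{Y(s+rm)-X_n\}^+\,\nu(dr).
\]
This function is nondecreasing, it vanishes for $s\le J-m$, and $A(s)\le W(s)$ for $s\le J$. We have $Y^-(s)=Y(s)$ for $s\le J-1$, and $Y^-(s)=Y(s+1)$ otherwise. Hence, for $s\le J^*-1$,
\begin{equation}\label{incr}
W^-(s)-W(s)=A(s+1)-A(s).
\end{equation}
The difference vanishes unless $s\in\mathcal N$. There $W(s)\ge\{a+A(s)\}/2$, with $a:=\inf_{\mathcal N}W$. Since $\log(1+2x)\le2\log(1+x)$,
\begin{equation}\label{tel}
0\le T_1\le2\int_{2m}^{J^*-1}\log\frac{a+A(s+1)}{a+A(s)}\,ds\le2\log\Big(1+\frac{A(J^*)}a\Big)\le2\log2+4Z .
\end{equation}

\emph{Step 2: $Z^p$ is uniformly integrable.} Let $m\ge4$ and $\ell:=\lfloor m/2\rfloor$. For $k\in\mathbb Z$, consider the block of ranks from $J+k\ell$ to $J+(k+1)\ell$. If it lies in $[1,n]$, put
\[
\Lambda_k:=\log\{(X_{J+(k+1)\ell;n}-X_{J+k\ell;n})/h\},
\]
and otherwise put $\Lambda_k:=0$. Let $s\in\mathcal N$. The ranks spanned by $I_s'$ contain a block. The ranks spanned by $I_s$ lie in $[m,n-m]$, so they are covered by a bounded number of blocks lying in $[1,n]$. All these blocks have $|k|\le C$, because $|J-J^*|\le2m$. By \eqref{sand},
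\[
Z\le C+\sum_{|k|\le C}|\Lambda_k| .
\]
By Lemmas \ref{envelope} and \ref{circle}(a), each $|\Lambda_k|$ is stochastically smaller than $R_B(U)+|\log(B/h)|$. Here $U$ is uniform and independent of $B\sim{\rm Beta}(\ell,n-\ell)$. The means of $B/h$ and of $h/B$ are bounded. The claim now follows from Lemma \ref{envelope}(b).

\emph{Step 3: local linearization.} Let $\delta:=15h$, so that $\omega(\delta)\to0$ by Lemma \ref{doubling}. Take $\zeta$ uniform on $[1/3,2/3]$ and independent of the sample. Put $t:=U_n-\zeta\delta$ and $I:=[t,t+\delta[$. The event $\mathcal E:=\{0<t<1-\delta\}$ has probability tending to $1$. The density of $t$ is at most $1$, and that of $(t,U_n)$ is at most $3/\delta$. By \eqref{var},
\[
\E\{\Gamma(I)\1_{\mathcal E}\}\le\omega(\delta),\qquad\E\{\rho(q(U_n)/a_I)\1_{\mathcal E}\}\le3\,\omega(\delta).
\]
So $\Gamma(I)\to0$ and $a_I/q(U_n)\to1$ in probability. Now $\Gamma(I)$ is the Kullback--Leibler divergence of the uniform law on $I$ from the normalized restriction of $dQ$ to $I$. Pinsker's inequality gives
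\[
|Q(v)-Q(u)-a_I(v-u)|\le a_I\,\delta\sqrt{\Gamma(I)/2}\qquad(u,v\in I).
\]
With probability tending to $1$ we have $3m<J\le n-3m$, and then $J^*=J$. The representation of uniform spacings by exponential variables, with Kolmogorov's inequality, gives
\[
\max_{|i|\le3m}|U_{J+i;n}-U_n-i/n|=o_\P(h).
\]
Since $I\supset[U_n-5h,U_n+5h[$, we obtain
\[
Y(s)-X_n=h\,q(U_n)\{(s-J)/m+o_\P(1)\}\quad\text{uniformly in }|s-J|\le3m-1 .
\]
Consequently, uniformly in $|s-J|\le m+1$,
\begin{equation}\label{loc}
\frac{W(s)}{h\,q(U_n)}=1+o_\P(1),\qquad\frac{A(s)}{h\,q(U_n)}=\int\Big(\frac{s-J}m+r\Big)^+\nu(dr)+o_\P(1).
\end{equation}
The nonnegative ratios $\{A(s+1)-A(s)\}/W(s)$ are therefore uniformly $o_\P(1)$ on $[J-m-1,J-1]$. By \eqref{incr},
\[
T_1=\frac{1+o_\P(1)}{h\,q(U_n)}\int_{J-m-1}^{J-1}\{A(s+1)-A(s)\}\,ds=\frac{1+o_\P(1)}{h\,q(U_n)}\int_{J-1}^JA(s)\,ds=\frac12+o_\P(1).
\]
The same holds for $T_2$. By \eqref{loc}, the first term of \eqref{dec} is $g(U_n)+o_\P(1)$. Step 2 and \eqref{tel} turn these limits into convergence in $L^p$, which proves \eqref{d1}.

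Finally, the left side of \eqref{d2} equals $\E[\1\{J=J^*\}\int_{J-1}^J|\log(W(s)/h)-g(U_n)|^pds]$. It tends to $0$ by \eqref{loc} and Step 2.\hfill$\Box$

\subsection*{Proofs of the results of Sections \ref{main}--\ref{data}}

\noindent{\bf Proof of Theorem \ref{fluct}.} For a fixed $f$ satisfying (M.$p$), Proposition \ref{delete} applies, by Lemma \ref{envelope}. We have $\E[|g(U_n)|^p\1\{J\ne J^*\}]\to0$. So the law of large numbers gives, for $j\in\{1,p\}$,
\[
\frac1n\sum_{2m<i\le n-2m}g(U_{i;n})^j\to\int_0^1g^j\quad\text{in }L^1 .
\]
With \eqref{d2}, this shows that $S_n/(n-4m)\to H(f)$ in $L^1$. The case of the uniform law gives $c_n\to0$, and consistency follows. For $p=2$, the same argument gives $\widehat V_n\to V(f)$ in probability.

Let $p=2$ and put $\Sigma_n:=S_n-\sum_{i\le n}g(U_i)$. This is a symmetric, square integrable function of the sample. The Efron--Stein inequality \cite{ES} states that $\Var\Sigma_n\le n\,\E(\Sigma_n-\Sigma')^2$ for every function $\Sigma'$ of $U_1,\dots,U_{n-1}$. Take $\Sigma':=S_n^--\sum_{i<n}g(U_i)-1$. Then \eqref{d1} gives $\Var\Sigma_n=o(n)$. By \eqref{S},
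\[
\hH_n-H_n^*=\frac{\Sigma_n}{n-4m}+\frac{4h}{1-4h}H_n^*-c_n ,
\]
which proves (i). The argument applies along any sequence $f_n\in\mathscr C$, which proves (ii).

For (iii), fix constants $a_n'$ and put $T:=(S_n-a_n')/\sqrt n$, $T^-:=(S_n^--a_n')/\sqrt n$ and $\Delta:=S_n-S_n^-$. Let $\phi$ be bounded, with $\int_0^1\phi=0$ and $\int_0^1\phi^2=1$. By symmetry, and since $T^-$ is independent of $U_n$,
\[
\frac\pi2\ge\E\Big[\arctan(T)\,\frac1{\sqrt n}\sum_{i=1}^n\phi(U_i)\Big]=\sqrt n\,\E\big[\phi(U_n)(\arctan T-\arctan T^-)\big].
\]
The quantity $\sqrt n(\arctan T-\arctan T^-)$ differs from $\Delta/\{1+(T^-)^2\}$ by at most $|\Delta|\min(1,|\Delta|/\sqrt n)$. So \eqref{d1} with $p=1$ gives
\[
\frac\pi2\ge\Big(\int_0^1\phi g\Big)\,\E\frac1{1+(T^-)^2}+o(1).
\]
If $g\notin L^2$, we can make $\int\phi g$ arbitrarily large. Hence $|T^-|\to\infty$ in probability. The same is then true of $|T|$, and \eqref{S} gives (iii).\hfill$\Box$

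\medskip
\noindent{\bf Proof of Theorem \ref{bias}.} By the definition of $\Gamma$,
\[
\log\frac{W(s)}h=\log\frac{|w_s|}h+\frac1{|w_s|}\int w_sg+\Gamma(w_s).
\]
The first term on the right is the value of the left side for the uniform sample. Its mean contribution to $\hH_n$ is removed by $c_n$. Thus
\[
(1-4h)\{\E\hH_n-H(f)\}=\gamma-\int_0^1(1-\bar w)g+4h\int_0^1g,\qquad\gamma:=\frac1n\int_{2m}^{n-2m}\E\,\Gamma(w_s)\,ds .
\]
If $0\le\phi\le1$ and $\int\phi=4h$, then $\int\phi\,G\le\sup_{|\mathcal A|\le4h}\int_{\mathcal A}G\le4\tau(h)$. By Lemma \ref{circle}(b), the last two terms therefore total at most $8\tau(h)$ in absolute value. It remains to bound $\gamma$.

\emph{Upper bound.} By \eqref{var} and \eqref{sand},
\[
\Gamma(w_s)\le\frac{k_0|I_s|}{k_1|I_s'|}\,\Gamma(I_s).
\]
Given $I_s$, the ratio $|I_s'|/|I_s|$ has the law ${\rm Beta}(m,m)$, so its inverse has mean at most $3$. Lemma \ref{circle}(a) gives $\gamma\le C\,\E\,\omega(B)$, with $B\sim{\rm Beta}(2m,n-2m)$. Both $\E(h/B)$ and $\E(B/h)^8$ are bounded. So $\gamma\le C\omega(h)$ by Lemma \ref{doubling}.

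\emph{Lower bound.} Let $\delta:=h/4$ and $\mathcal T_t:=[t,t+\delta[$. By \eqref{sand}, $w_s\ge(k_1/\delta)\int\1_{\mathcal T_t}\1\{\mathcal T_t\subset I_s'\}\,dt$ and $|w_s|\le k_0|I_s|$. Superadditivity in \eqref{var} gives
\begin{equation}\label{low}
\gamma\ge\frac{k_1}{k_0}\int_0^{1-\delta}\Gamma(\mathcal T_t)\ \E\Big[\frac1n\int_{2m}^{n-2m}\frac{\1\{\mathcal T_t\subset I_s'\}}{|I_s|}\,ds\Big]dt .
\end{equation}
Fix $t\in[4h,1-5h]$. Consider the event that $\mathcal T_t$ contains at most $m/2$ of the $U_i$, while each of the two adjacent intervals of length $4h$ contains at least $3m$. By Chebyshev's inequality, its probability is at least $1-12/m\ge1/2$.

Let $N$ be the number of $U_i$ below $t$. On this event, every $s\in\,]N,N+m/2]$ lies in $[2m,n-2m]$ and satisfies $\mathcal T_t\subset I_s'$ and $|I_s|\le9h$. The expectation in \eqref{low} is therefore at least $1/36$. By Lemmas \ref{envelope}(a) and \ref{doubling},
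\[
\gamma\ge c\int_{4h}^{1-5h}\Gamma(\mathcal T_t)\,dt\ge c\,\omega(h/4)-C\tau(h)\ge c'\omega(h)-C\tau(h).
\]
This gives the lower bound.\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{crit}.} Since $\E H_n^*=H(f)$, Theorems \ref{fluct}(ii) and \ref{bias} show that \eqref{suff} implies \eqref{eff}.

Assume (a). By \eqref{tau},
\[
\eta(\delta):=\sup_{x\le\delta}\ \sup_{f\in\mathscr C}\ \frac{\omega_f(x)+\tau_f(x)}{\sqrt x}\to0\qquad(\delta\to0).
\]
Take $M_n:=\min\{\sqrt n,1/\eta(n^{-1/2})\}$. If $m_n\le M_n$, the left side of \eqref{suff} is at most $\sqrt{m_n}\,\eta(n^{-1/2})\le\eta(n^{-1/2})^{1/2}$. This proves (b). Clearly (b) implies (c), on taking a nondecreasing $m_n$ that grows slowly enough.

Assume (c). Then the bias is $O(n^{-1/2})$, uniformly over $\mathscr C$. When $\mathscr C=\{f\}$, the same follows from $\sqrt n(\hH_n-H(f))=O_\P(1)$ and Theorem \ref{fluct}(i). Since $m_n\to\infty$, we have $n^{-1/2}=o(\sqrt{h_n})$. The lower bound of Theorem \ref{bias} and \eqref{tau} give $\sup_{\mathscr C}\omega_f(h_n)=o(\sqrt{h_n})$.

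For small $\delta$, let $n$ be the last index with $h_n\ge\delta$. Then $n\to\infty$ as $\delta\to0$. As $m_n$ is nondecreasing, $\delta>h_{n+1}\ge h_n/2$. Lemma \ref{doubling} gives $\omega_f(\delta)\le4\omega_f(h_n)$, and (a) follows.\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{lower}.} Let $\mathscr F$ be the class of densities in the statement. Suppose that $\widetilde H_n$ is efficient at each of them. The hypothesis implies that $\Omega(\delta)/\delta\to\infty$ as $\delta\to0$. It also gives $c_0>0$ and an infinite set $\mathbb D$ of powers of $2$ such that $\Omega(1/N)\ge c_0N^{-1/2}$ for $N\in\mathbb D$.

For $\sigma\in\{-1,1\}^N$, let $\xi_{N,\sigma}$ equal $\sigma_j$ on the left half and $-\sigma_j$ on the right half of the cell $[(j-1)/N,j/N[$. We shall construct
\[
f_0:=\1_{[0,1]},\qquad f_k:=f_{k-1}\,(1+b_k\xi_{N_k,\sigma^k}),
\]
with $N_1<N_2<\cdots$ in $\mathbb D$ and
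\begin{equation}\label{amp}
0<b_k\le2^{-k-2}\min\{1,\Omega(1/N_k)^{1/2}\}.
\end{equation}
Each $f_k$ is a density, since $f_{k-1}$ is constant on the cells of length $1/N_k$.

\emph{Every such product $f$, finite or infinite, belongs to $\mathscr F$.} By \eqref{amp}, $1/2\le f\le2$. Hence $Q$ is Lipschitz and $|g|\le\log2$. Let $\Var_I$ denote the variance under the uniform law on $I$. Since $e^x-1-x\le2x^2$ for $|x|\le\log4$, we have $\Gamma(I)\le2\Var_I(g)$. Thus $\omega(\delta)\le2\|g\|_\delta^2$, for the seminorm
\[
\|g\|_\delta:=\Big(\int_0^{1-\delta}\Var_{[t,t+\delta[}(g)\,dt\Big)^{1/2}.
\]
Now $g=\sum_kg_k$, where $g_k:=-\log(1+b_k\xi_{N_k,\sigma^k}\circ Q)$ is a step function with at most $2N_k$ jumps and $|g_k|\le2b_k$. As $\Omega$ is a gauge,
\[
\|g_k\|_\delta^2\le8b_k^2\min(1,N_k\delta)\le\tfrac12\,4^{-k}\,\Omega(\delta).
\]
The triangle inequality gives $\omega\le\Omega$. For each fixed $k$ we also have $\|g_k\|_\delta^2=O(\delta)=o(\Omega(\delta))$. Dominated convergence gives $\omega=o(\Omega)$.

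\emph{The inductive step.} Put $n_0:=1$, and suppose that $f_{k-1}$ and $n_{k-1}$ have been chosen. Fix an integer $\lambda$ with $\lambda^{-1/2}\le4^{-k-2}c_0$. For $N\in\mathbb D$ put
\[
n:=\lambda N,\qquad b:=n^{-1/4},\qquad f^\sigma:=f_{k-1}(1+b\,\xi_{N,\sigma}).
\]
The pair $(N,b)$ satisfies \eqref{amp} for large $N$. We let $N\to\infty$ in $\mathbb D$.

Draw $\sigma$ uniformly, and then a sample of size $n$ from $f^\sigma$. Let $p_j\le2/N$ be the probabilities of the cells under $f_{k-1}$, and let $\sigma'$ be an independent copy of $\sigma$. The likelihood ratio of this mixture with respect to $f_{k-1}^{\otimes n}$ has second moment
\[
\E\Big(1+b^2\sum_jp_j\sigma_j\sigma_j'\Big)^n\le\exp\Big(\frac{n^2b^4}2\sum_jp_j^2\Big)\le e^\lambda .
\]
By efficiency at $f_{k-1}$ and the Cauchy--Schwarz inequality, $\sqrt n\{\widetilde H_n-H_n^*(f_{k-1})\}\to0$ in probability under the mixture as well.

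Under $f^\sigma$, the variables $\xi_{N,\sigma}(X_i)$ equal $\pm1$ with probabilities $(1\pm b)/2$. Therefore
\[
\sqrt n\{H_n^*(f_{k-1})-H_n^*(f^\sigma)\}=\frac1{\sqrt n}\sum_{i=1}^n\log\{1+b\,\xi_{N,\sigma}(X_i)\}
\]
has mean tending to $1/2$ and variance $O(b^2)$, whatever $\sigma$ is. We can thus choose $N_k>N_{k-1}$ and $\sigma^k$ so that the corresponding $n_k$, $b_k$ and $f_k$ satisfy \eqref{amp}, $n_k>n_{k-1}$, $b_k\le2^{-k}/(100\,n_{k-1})$ and
\[
\P_{f_k}\big(\sqrt{n_k}\,\{\widetilde H_{n_k}-H_{n_k}^*(f_k)\}>1/4\big)>3/4 .
\]

\emph{Conclusion.} Let $f:=\lim f_k\in\mathscr F$. On $[0,1]$ we have $|\log(f/f_k)|\le2\sum_{j>k}b_j\le1/(50\,n_k)$. For samples of size $n_k$, the likelihood ratio of $f$ to $f_k$ is therefore at least $e^{-1/50}$, and $\sqrt{n_k}\,|H^*_{n_k}(f)-H^*_{n_k}(f_k)|\le1/50$. So
\[
\P_f\big(\sqrt{n_k}\,\{\widetilde H_{n_k}-H_{n_k}^*(f)\}>1/5\big)>1/2\quad\text{for every }k .
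\]
This contradicts efficiency at $f$.\hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{ex}.} We use two observations. First, if $\int e^{cG}\le C$, then Jensen's inequality gives $\tau(\delta)=O(\delta\log(1/\delta))$. Second, if $dQ_{\rm s}(I)=0$, then both $\log a_I$ and the mean of $g$ on $I$ lie between $\inf_Ig$ and $\sup_Ig$. In that case $\Gamma(I)$ is at most the oscillation of $g$ on $I$.

(i) Integrating the bound on $g'$, and then $q$, gives $G(t)\le C\log\{e/(t(1-t))\}$. This yields (M.2) and the bound on $\tau$. The points $t\in[\delta,1-2\delta]$ contribute at most $\delta\int_\delta^{1-\delta}|g'|=O(\delta\log(1/\delta))$ to $\omega(\delta)$. The other points contribute $O(\tau(\delta))$, by Lemma \ref{envelope}(a).

(ii) For $0<\kappa<\alpha/(1+\alpha)$, H\"older's inequality gives
\[
\int_0^1q^\kappa=\int f^{1-\kappa}\le\{\E(1+|X|)^\alpha\}^{1-\kappa}\Big(\int(1+|x|)^{-\alpha(1-\kappa)/\kappa}dx\Big)^\kappa\le C .
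\]
Also $q$ is bounded below. So $\int e^{cG}\le C$ on $\mathscr C$ for some $c>0$. This gives (M.2) uniformly, and the bound on $\tau$.

Choose $\theta'\in\,]\theta,2\beta[$ and $\epsilon>0$ with $\theta'(1+\epsilon/\beta)<\alpha/(1+\alpha)$. Put $z(t):=\delta\,q(t)^{1+\epsilon/\beta}$, so that $\int z^{\theta'}\le C\delta^{\theta'}$. Suppose that $z(t)\le c_1$, with $c_1$ a small constant, and let $x:=Q(t)$. The hypothesis gives
\[
|f(y)/f(x)-1|\le2C_\epsilon z(t)^\beta\le1/2\qquad\text{for }|y-x|\le2\delta q(t).
\]
Hence $Q$ maps $[t,t+\delta]$ into $[x,x+2\delta q(t)]$ and is Lipschitz there. Taking $a=q(t)$ in \eqref{var} gives $\Gamma([t,t+\delta[)\le Cz(t)^{2\beta}\le Cz(t)^{\theta'}$. Such points contribute $O(\delta^{\theta'})$ to $\omega(\delta)$. The set $\{z>c_1\}$ has measure $O(\delta^{\theta'})$, so it contributes $O(\delta^{\theta'}\log(1/\delta))$ by Lemma \ref{envelope}(a).

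(iii) On an unbounded interval of monotonicity with finite endpoint $x_0$, we have $|x-x_0|f(x)\le1$. Hence
\begin{equation}\label{Gg}
G\le C(1+|g|),
\end{equation}
and (M.2) holds. After removing finitely many points, $]0,1[$ splits into finitely many open intervals $]u_j,u_{j+1}[$. On each of them $g$ is finite and monotone, and $Q$ is locally Lipschitz. The points $t$ with $[t,t+\delta]\subset\,]u_j,u_{j+1}[$, if there are any, contribute at most
\[
\int_{u_j}^{u_{j+1}-\delta}|g(t+\delta)-g(t)|\,dt=\Big|\int_{u_{j+1}-\delta}^{u_{j+1}}g-\int_{u_j}^{u_j+\delta}g\Big|\le2\tau(\delta).
\]
The remaining points have measure $O(\delta)$ and contribute $O(\tau(\delta))$, by Lemma \ref{envelope}(a). We conclude by \eqref{tau}.\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{adapt}.} In both cases (M.2) holds. Consider the half that selects $\widehat m$, and let $\mathcal I_i$ be the intervals between its consecutive uniform order statistics. Then $D_i=a_{\mathcal I_i}|\mathcal I_i|$. With probability tending to $1$, all $|\mathcal I_i|\ge n^{-3}$, and we work on this event. By Lemma \ref{circle}(a) with $\ell=1$ and Lemma \ref{envelope}(b), for every $\epsilon>0$,
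\[
\P\big(\max_iR(\mathcal I_i)>\epsilon\sqrt n\big)\le n\sup_\delta|\{R_\delta>\epsilon\sqrt n\}|\to0 .
\]
Hence $L=o_\P(\sqrt n)$. It follows that $\widehat m\to\infty$ and $\widehat mL/\sqrt n\to0$ in probability.

Let $n'$ be the size of the other half, and put $\widehat h:=\widehat m/n'$. We claim that
\begin{equation}\label{claim}
\sqrt n\,\{\omega(\widehat h)+\tau(\widehat h)\}\to0\quad\text{in probability}.
\end{equation}
In the second case of the theorem this follows from $\widehat m\le\lceil\log n\rceil$.

In the piecewise monotone case, let $\mathcal A:=\{|g|>3L\}$. Its intersection with $]u_j,u_{j+1}[$ consists of at most two intervals, on which $g>3L$ or $g<-3L$ respectively. Each has $u_j$ or $u_{j+1}$ as an endpoint. None contains two points of the selecting half, because $|\log a_{\mathcal I_i}|\le|\log D_i|+3\log n\le3L$ for every $i$. The distance from a fixed point to the second sample point on a given side is $O_\P(1/n)$. So $|\mathcal A|=O_\P(1/n)$, and the Cauchy--Schwarz inequality gives $\int_{\mathcal A}|g|=o_\P(n^{-1/2})$. By \eqref{Gg},
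\[
\tau(\widehat h)\le C\int_{\mathcal A}|g|+C\,\widehat hL=o_\P(n^{-1/2}).
\]
Proposition \ref{ex}(iii) now gives \eqref{claim}.

Choose constants $M_n'\to\infty$ with $\P(\widehat m\ge M_n')\to1$. Theorem \ref{fluct}(i) holds for every sequence satisfying (B). Hence $n'\Var(\hH_{n'}-H^*_{n'})\to0$ uniformly over deterministic $m\in[M_n',\lceil\log n\rceil]$. Condition on the selecting half, which is independent of the other half. By Theorem \ref{bias} and \eqref{claim}, the conditional mean of $n(\hH_{n'}-H_{n'}^*)^2$ tends to $0$ in probability.

So each of the two estimates differs by $o_\P(n^{-1/2})$ from the mean of $-\log f(X_i)$ over its own half. The weighted average of these two means is $H_n^*$.\hfill$\Box$

\end{document}
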